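\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\renewcommand\arraystretch{1.3}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title[Asymptotic equivalence of fractional vertices]{Asymptotic equivalence of all fractional vertices in the bipartite extensions of the Boolean quadric relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relaxation $BQP_{LP}$ of the Boolean quadric polytope is half-integral, whereas Nikolaev showed that its extension $SATP_{LP}$ has vertices with arbitrary denominators. We study the vertices of such extensions with blocks of any finite size. These are the bipartite no-signalling polytopes, and their points can be combined by the standard operation of composition (wiring).

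We prove that every fractional vertex generates every point of every such polytope to any accuracy $\varepsilon>0$. For a fixed vertex and a fixed target polytope, the number of copies is polynomial in $1/\varepsilon$. This equivalence of all fractional vertices was known for $2\times 2$ blocks and for a $2\times 2$ array of blocks. For exact generation from the cyclic vertices $C_p$, we show that denominators are the only obstruction: a point is a composition of vertices $C_p$, with $p$ in a set $S$ of primes, if and only if its coordinates belong to $\Z[1/S]$.

As a consequence, a family of closed relaxations that is stable under composition either cuts off nothing or cuts off all fractional vertices. In the language of nonlocality, every extremal bipartite nonlocal box can be distilled to the Popescu--Rohrlich box and makes bounded-error communication complexity trivial.
\end{abstract}

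\maketitle

\section{Boolean quadric relaxation and its block extensions}

The Boolean quadric polytope $BQP(n)$ is the convex hull of the zero-one solutions of
$$0\leq x_{i,j}\leq x_i,\qquad x_{i,j}\leq x_j,\qquad x_i+x_j-x_{i,j}\leq 1\qquad (1\leq i<j\leq n).$$
The real solutions form its relaxation $BQP_{LP}(n)$, whose vertices are well understood.

\begin{Theorem} (see \cite{Padberg})
All vertices of $BQP_{LP}(n)$ are half-integral.
\end{Theorem}

With slack variables, a point of $BQP_{LP}(n)$ becomes an array of $2\times 2$ blocks with common margins. We allow blocks of any size. Let $[d]=\{0,\ldots,d-1\}$. The \emph{block polytope} $P(m,n,r,s)$ is defined by
\begin{align}
\sum_{a,b}x^{a,b}_{i,j}&=1,\label{eq_first}\\
\sum_{b}x^{a,b}_{i,j}&=\sum_{b}x^{a,b}_{i,j'},\label{eq_row}\\
\sum_{a}x^{a,b}_{i,j}&=\sum_{a}x^{a,b}_{i',j},\label{eq_last}\\
x^{a,b}_{i,j}&\geq 0,\label{ineq}
\end{align}
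for all \emph{rows} $i,i'\in[m]$, \emph{columns} $j,j'\in[n]$, \emph{row labels} $a\in[r]$ and \emph{column labels} $b\in[s]$. Thus, every block $(i,j)$ is a probability distribution on pairs of labels. The sums (\ref{eq_row}) and (\ref{eq_last}) are the \emph{margins} $\row_i(a)$ and $\col_j(b)$. By a \emph{point} or a \emph{vertex} we mean a point or a vertex of some block polytope. We write $\|\cdot\|$ for the maximum norm.

The relaxation $BQP_{LP}(n)$ is a projection of a face of $P(n,n,2,2)$. The next case, $P(m,n,2,3)$, is the 3-SAT relaxation $SATP_{LP}(m,n)$ of \cite{BU,Nikolaev}, up to the order of the superscripts. The additional label changes the polytope considerably. Recall that \emph{integer recognition} asks whether a given linear function attains its maximum at an integral vertex.

\begin{Theorem} (see \cite{BU})
Integer recognition is polynomially solvable over $BQP_{LP}$ and NP-complete over $SATP_{LP}$.
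\label{thm_BU}
\end{Theorem}

\begin{Theorem} (see \cite{Nikolaev})
For every $n\geq 4$, some vertex of $SATP_{LP}(n,n)$ has a coordinate equal to $\frac{1}{n+1}$.
\label{thm_Nikolaev}
\end{Theorem}

An explicit list of all fractional vertices can hardly be expected. Such lists have been computed for some small parameters \cite{ZC}, and the closely related local marginal polytopes with three labels already encode all linear programs \cite{PW}. One may ask instead how many essentially different fractional vertices there are, if two vertices are identified when each can be built from copies of the other.

This question has a precise form in physics. There, $P(m,n,r,s)$ is called the bipartite no-signalling polytope, its fractional vertices are the extremal nonlocal boxes, and new points are built from old ones by \emph{wirings}. We call this operation \emph{composition} and recall it in Section \ref{sec_comp}. Barrett, Linden, Massar, Pironio, Popescu and Roberts \cite{BLMPPR} raised the problem of converting vertices into each other. They considered the \emph{cyclic vertices} $C_d\in P(2,2,d,d)$, $d\geq 2$, given by
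$$(C_d)^{a,b}_{i,j}=\begin{cases}1/d,&\text{if } b-a\equiv ij \pmod d,\\ 0,&\text{otherwise.}\end{cases}$$
The half-integral vertex $C_2$ is known as the Popescu--Rohrlich box. We say that $z$ \emph{asymptotically generates} $w$ if $w$ is a limit of convex combinations of compositions of copies of $z$. The problem was solved in two cases, both through a complete description of the vertices.

\begin{Theorem} (see \cite{BLMPPR})
For $m=n=2$, the fractional vertices are the cyclic vertices up to relabelling, and any two of them asymptotically generate each other.
\end{Theorem}

\begin{Theorem} (see \cite{BP,JM})
For $r=s=2$, every fractional vertex $z$ is a composition of copies of $C_2$, and $C_2$ is a composition of copies of $z$.
\end{Theorem}

For general parameters, one direction is known.

\begin{Theorem} (see \cite{FW})
The vertex $C_2$ asymptotically generates every point.
\label{thm_FW}
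\end{Theorem}

The limit is needed here, since no finite set of points generates all cyclic vertices exactly \cite{DGHMP}. In the opposite direction, $C_2$ is asymptotically generated by the points of certain special faces of $P(2,2,2,2)$ that lie outside the integer hull \cite{BS,BMRC,BBCNP}.

Our main result, Theorem \ref{thm_main}, is that every fractional vertex, for any $m,n,r,s$, can take the place of $C_2$ in Theorem \ref{thm_FW}. Hence, all fractional vertices asymptotically generate each other. The proof needs no description of the vertices. Before that, in Theorem \ref{thm_primes}, we determine which points are exact compositions of the vertices $C_p$ for a given set of primes $p$.

\section{Compositions}
\label{sec_comp}

Let $z_1,\ldots,z_t$ be points, which we call \emph{factors}. Repetitions are allowed, and so is $t=0$. A \emph{row strategy} is a decision tree of the following kind.
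\begin{itemize}
\item Every inner node \emph{queries} some factor $z_h$ at some row $i_h$, and has one child for each row label $a_h$ of this factor.
\item Every path from the root to a leaf queries each factor exactly once.
\item Every leaf carries an \emph{output} label.
\end{itemize}
A \emph{column strategy} is defined in the same way, with columns $j_h$ and column labels $b_h$. A leaf of a row strategy and a leaf of a column strategy together determine all $i_h,a_h,j_h,b_h$. The \emph{weight} of this pair of leaves is
$$\prod_{h=1}^{t}(z_h)^{a_h,b_h}_{i_h,j_h}.$$

Take row strategies $f_i$ ($i\in[m]$) with outputs in $[r]$, and column strategies $g_j$ ($j\in[n]$) with outputs in $[s]$. Let $x^{a,b}_{i,j}$ be the total weight of the pairs formed by a leaf of $f_i$ with output $a$ and a leaf of $g_j$ with output $b$. We call $x$ a \emph{composition} of $z_1,\ldots,z_t$. A convex combination of compositions of the same factors is a \emph{mixed composition}. This is the model of \cite{BLMPPR,FW}. In particular, different strategies may query the factors in different orders.

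\begin{Lemma}
\label{lem_basic}
Let $x$ be a composition of $z_1,\ldots,z_t$.
\begin{enumerate}
\item[(a)] The total weight of the pairs that contain a given leaf of $f_i$ is the product of the margins $\row_{i_h}(a_h)$ of the factors, for every $g_j$. Moreover, $x\in P(m,n,r,s)$.
\item[(b)] A composition of (mixed) compositions is a (mixed) composition of all their factors.
\item[(c)] Let $0\leq\delta\leq 1$, and let points $z'_h$ satisfy $z'_h\geq(1-\delta)z_h$ coordinatewise. Then the same strategies, applied to $z'_1,\ldots,z'_t$, give a point $x'$ with $\|x'-x\|\leq t\delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Fix a leaf of $f_i$ and sum over the tree $g_j$ from the leaves to the root. By (\ref{eq_row}), a node that queries $z_h$ contributes the factor $\row_{i_h}(a_h)$, whichever column it queries. This proves the first claim, and hence (\ref{eq_row}) for $x$. Summing over $f_i$ in the same way gives (\ref{eq_first}). Equation (\ref{eq_last}) follows by symmetry.

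(b) Substitute the inner decision trees for the queries of the outer ones. The weights multiply. The mixed case follows because $x$ is linear in each factor.

(c) We have $x'\geq(1-\delta)^t x\geq(1-t\delta)x$. Every block of the nonnegative array $x'-(1-t\delta)x$ has sum $t\delta$, and the bound follows.
\end{proof}

A composition of integral points is integral. Thus, compositions preserve the integer hulls, such as $SATP$, as well as their relaxations.

If all strategies query the factors in the order $1,\ldots,t$, the weights describe an ordinary random process. At step $h$ the row side chooses $i_h$, the column side chooses $j_h$, and the pair $(a_h,b_h)$ is drawn from the block $(i_h,j_h)$ of $z_h$. Each side sees only its own index and its own labels. In a mixed composition the two sides may also use common random bits.

\section{Denominators}

For a set $S$ of primes, let $\Z[1/S]$ be the ring of rational numbers whose denominators have all their prime divisors in $S$. We start with two known constructions. The first is from \cite{BLMPPR}. The second is the construction of \cite{vanDam,BP}, taken modulo $N$.

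\begin{Lemma}
\label{lem_shares}
\begin{enumerate}
\item[(a)] $C_{de}$ is a composition of $C_d$ and $C_e$.
\item[(b)] For nonempty finite sets $I,J$ and a function $F:I\times J\to\Z_N$, let $D_F$ be the point with rows $I$, columns $J$ and labels $\Z_N$ that equals $1/N$ if $b-a=F(i,j)$, and $0$ otherwise. Then $D_F$ is a composition of $|I|(N-1)$ copies of $C_N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The row side queries $C_d$ at $i$ and obtains $a_1$. It queries $C_e$ at $i$ if $a_1=d-1$, and at $0$ otherwise, and obtains $a_2$. The column side queries both factors at $j$. The outputs are $a=a_1+da_2$ and $b=b_1+db_2$. The second factor performs the carry, so $b\equiv a+ij\pmod{de}$. The output $a$ is uniform.

(b) Regard the values of $F$ as integers in $[N]$. Take one copy for every pair $(k,l)\in I\times\{1,\ldots,N-1\}$. The row side queries it at $1$ exactly when $i=k$, and the column side queries it at $1$ exactly when $F(k,j)\geq l$. Each side outputs the sum of its labels. Exactly $F(i,j)$ copies are queried at $(1,1)$, so $b-a=F(i,j)$. Again, $a$ is uniform.
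\end{proof}

Let $G=\Z_N\times\Z_N$. A \emph{line} is one of the $2N$ cosets of the two coordinate axes. Its \emph{direction} is $(1,0)$ or $(0,1)$, respectively. The \emph{shift} $\sigma_L$ is the permutation of $G$ that adds the direction of $L$ to the elements of $L$ and fixes all other elements.

\begin{Lemma}
\label{lem_shifts}
For $N\geq 3$, every even permutation of $G$ is a product of $O(N^8)$ shifts and their inverses.
\end{Lemma}

\begin{proof}
Let $\sigma$ and $\tau$ be the shifts along the two lines through $g$. Their supports meet only in $g$, so $\sigma\tau\sigma^{-1}\tau^{-1}$ is a 3-cycle on $\{g,\ g+(1,0),\ g+(0,1)\}$. These triples form a connected hypergraph on $G$. Therefore, the 3-cycles generate the alternating group, which is transitive on ordered triples of distinct elements.

There are fewer than $|G|^3$ such triples, so any one can be moved to any other by a word of length less than $|G|^3$. By conjugation, every 3-cycle is a word of length $O(|G|^3)$. An even permutation is a product of at most $|G|$ 3-cycles.
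\end{proof}

\begin{Theorem}
\label{thm_primes}
Let $S$ be a set of primes. A point $w\in P(m,n,r,s)$ is a composition of vertices $C_p$, $p\in S$, if and only if all its coordinates belong to $\Z[1/S]$. If $N\geq 3$ and $Nw$ is integral, then $w$ is a composition of $O(mN^{12})$ copies of $C_N$.
\end{Theorem}

\begin{proof}
The coordinates of a composition are sums of products of coordinates of its factors. This gives the necessity, as in \cite{DGHMP}. An integral point is a composition with no factors. Any other point over $\Z[1/S]$ has a common denominator $N\geq 3$, not necessarily the least one, with all prime divisors in $S$. By Lemma \ref{lem_shares}(a), it remains to prove the last statement.

We first represent $w$ by permutations, following \cite{FW}. Choose maps $\varphi_i:G\to[r]$ and $\psi_j:G\to[s]$ with
$$|\varphi_i^{-1}(a)|=N^2\row_i(a),\qquad |\psi_j^{-1}(b)|=N^2\col_j(b).$$
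By splitting these fibres according to the block $(i,j)$, we obtain a permutation $\pi_{i,j}$ of $G$ with
\begin{equation}
\bigl|\{g:\ \varphi_i(g)=a,\ \psi_j(\pi_{i,j}(g))=b\}\bigr|=N^2w^{a,b}_{i,j}\quad\text{for all } a,b.
\label{eq_perm}
\end{equation}
A nonempty fibre of $\varphi_i$ has at least $N$ elements. Precomposing $\pi_{i,j}$ with a transposition inside such a fibre preserves (\ref{eq_perm}). Hence, we may assume that all $\pi_{i,j}$ are even.

Repeat the list of all $2N$ lines $O(N^8)$ times, and at least once. By Lemma \ref{lem_shifts}, we obtain a sequence $L_1,\ldots,L_T$ with $T=O(N^9)$, common to all blocks, and exponents $e_t(i,j)\in\{-1,0,1\}$ such that
$$\pi_{i,j}=\sigma_{L_T}^{e_T(i,j)}\circ\cdots\circ\sigma_{L_1}^{e_1(i,j)}.$$
Let $h_t$ be the direction of $L_t$. Our $t$-th factor is the point $D_{F_t}$ with rows $[m]\times G$ and columns $[n]\times G$, where
$$F_t\bigl((i,u),(j,v)\bigr)=\begin{cases}e_t(i,j),&\text{if } u+v\in L_t,\\ 0,&\text{otherwise.}\end{cases}$$
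Denote its labels by $a_t,b_t\in\Z_N$, and put
$$u_t=\sum_{k>t}a_kh_k,\qquad v_t=\sum_{k\leq t}b_kh_k\qquad(0\leq t\leq T).$$
The two sides pass through the factors in opposite orders.
\begin{itemize}
\item The row side takes $t=T,\ldots,1$, queries factor $t$ at $(i,u_t)$, and outputs $\varphi_i(u_0)$.
\item The column side takes $t=1,\ldots,T$, queries factor $t$ at $(j,v_{t-1})$, and outputs $\psi_j(v_T)$.
\end{itemize}
Each query depends only on labels that the same side has already obtained, so these are valid strategies.

Consider a pair of leaves of positive weight, and let $c_t=u_t+v_t$. Then
$$c_{t-1}=u_t+v_{t-1}+a_th_t,\qquad c_t=c_{t-1}+(b_t-a_t)h_t.$$
The line $L_t$ is invariant under adding $h_t$. So $u_t+v_{t-1}\in L_t$ if and only if $c_{t-1}\in L_t$. By the definition of $F_t$, we get
$$c_t=\sigma_{L_t}^{e_t(i,j)}(c_{t-1}).$$
Since $c_0=u_0$ and $c_T=v_T$, it follows that $v_T=\pi_{i,j}(u_0)$.

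By Lemma \ref{lem_basic}(a), the vector $(a_1,\ldots,a_T)$ is uniformly distributed. Both directions occur among the $h_t$, so $u_0$ is uniform on $G$. By (\ref{eq_perm}), the composition equals $w$. By Lemma \ref{lem_shares}(b), each of the $T$ factors requires at most $mN^3$ copies of $C_N$.
\end{proof}

Thus, every vertex is a composition of the cyclic vertices that correspond to the prime divisors of its denominator. By Theorem \ref{thm_Nikolaev}, every prime is needed already for $SATP_{LP}$.

The use of different orders on the two sides was noted in \cite{BLMPPR} as a logical possibility. In Theorem \ref{thm_primes} one fixed order would not suffice.

\begin{Proposition}
Some vertex of $P(2,3,5,5)$ is not a composition of cyclic vertices in which all strategies query the factors in one fixed order.
\end{Proposition}

\begin{proof}
Let $\pi_{1,1}$ and $\pi_{1,2}$ generate the symmetric group on $[5]$, and let the other four $\pi_{i,j}$ be the identity. Put $w^{a,b}_{i,j}=1/5$ if $b=\pi_{i,j}(a)$, and $0$ otherwise. A point supported within the support of $w$ has margins that are invariant under the symmetric group, so it equals $w$. Hence, $w$ is a vertex.

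Suppose that $w$ is a composition of $C_{d_1},\ldots,C_{d_t}$, taken in this order. Identify the leaves of each strategy with $\Omega=\Z_{d_1}\times\cdots\times\Z_{d_t}$, and let $\varphi_i,\psi_j:\Omega\to[5]$ be the output maps. Let $W$ be the group of permutations of $\Omega$ that add to each coordinate a function of the preceding coordinates. It is an iterated wreath product of cyclic groups, so it is solvable.

In the block $(i,j)$, the pairs of leaves of positive weight form the graph of some $\tau_{i,j}\in W$, and $\psi_j\tau_{i,j}=\pi_{i,j}\varphi_i$. Therefore,
$$\varphi_0\,\tau_{0,j}^{-1}\tau_{1,j}\tau_{1,0}^{-1}\tau_{0,0}=\pi_{1,j}\varphi_0\qquad(j=1,2).$$
So a subgroup of $W$ induces the full symmetric group on the five fibres of $\varphi_0$. This contradicts solvability.
\end{proof}

\section{Fractional vertices}

We now turn to the converse problem of building $C_2$ from an unknown fractional vertex. We first find a property that all fractional vertices share.

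A \emph{link} of a point $z$ is a tuple $e=(i,j,A,B)$, with $A\subseteq[r]$ and $B\subseteq[s]$, such that $z^{a,b}_{i,j}=0$ whenever exactly one of the conditions $a\in A$ and $b\in B$ holds. For links $e=(i,j,A,B)$ and $e'=(i',j',A',B')$ we put
$$\mu(e,e')=\sum_{a\in A,\ b\in B'}z^{a,b}_{i,j'}.$$
The number $\mu(e,e)=\row_i(A)=\col_j(B)$ is the \emph{mass} of $e$. We call $z$ \emph{asymmetric} if $\mu(e,e')\neq\mu(e',e)$ for some links $e$ and $e'$. Note that these two numbers are read in the blocks $(i,j')$ and $(i',j)$.

Table \ref{table_example} shows, in our notation, a vertex from \cite{Nikolaev}. Its links $e=(0,1,\{1\},\{1\})$ and $e'=(1,0,\{1\},\{1\})$ have $\mu(e,e')=0$ and $\mu(e',e)=\frac13$.

\begin{table}[h]
\centering
\begin{tabular}{||c|c|c||c|c|c||}
\hline\hline
$0$ & $\frac13$ & $\frac13$ & $\frac23$ & $0$ & $0$\\ \hline
$\frac13$ & $0$ & $0$ & $0$ & $\frac13$ & $0$\\ \hline\hline
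$\frac13$ & $0$ & $\frac13$ & $\frac23$ & $0$ & $0$\\ \hline
$0$ & $\frac13$ & $0$ & $0$ & $\frac13$ & $0$\\ \hline\hline
$\frac13$ & $\frac13$ & $0$ & $\frac23$ & $0$ & $0$\\ \hline
$0$ & $0$ & $\frac13$ & $0$ & $\frac13$ & $0$\\ \hline\hline
\end{tabular}
\medskip
\caption{A vertex of $SATP_{LP}(3,2)=P(3,2,2,3)$}
\label{table_example}
\end{table}

The next proof uses conditioning, in the spirit of the monogamy of extremal boxes \cite{BLMPPR}. The symmetry of $\mu$ is analogous to the symmetry of synchronous quantum correlations \cite{PSSTW}.

\begin{Lemma}
\label{lem_asym}
Every fractional vertex is asymmetric.
\end{Lemma}

\begin{proof}
Let $z$ be a vertex. Call a system of probability vectors $\rho_i$ on $[r]$ and $\kappa_j$ on $[s]$ \emph{admissible} if their supports lie in the supports of $\row_i$ and $\col_j$, and $\rho_i(A)=\kappa_j(B)$ for every link $(i,j,A,B)$. We claim that the margins of $z$ form the only admissible system.

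For a block $(i,j)$, consider the bipartite graph whose nodes are the labels with positive margins and whose edges are the positive entries of the block. The two sides $A,B$ of a connected component form a link, so $\rho_i(A)=\kappa_j(B)$. Hence, there are real weights on the edges of the component whose sums at the nodes are $\rho_i(a)$ and $\kappa_j(b)$. Indeed, such weights can be found on a spanning tree by removing its leaves one at a time.

Doing this in all blocks, we obtain a solution $x$ of (\ref{eq_first})--(\ref{eq_last}) that has margins $\rho_i,\kappa_j$ and vanishes wherever $z$ does. For small $\theta>0$, both points $z\pm\theta(x-z)$ also satisfy (\ref{ineq}). Since $z$ is a vertex, $x=z$, and the claim follows.

Now suppose that $\mu$ is symmetric. Let $e^*=(i^*,j^*,A^*,B^*)$ be a link of mass $\nu>0$. Define the probability vectors
$$\rho_i(a)=\frac1\nu\sum_{b\in B^*}z^{a,b}_{i,j^*},\qquad \kappa_j(b)=\frac1\nu\sum_{a\in A^*}z^{a,b}_{i^*,j}.$$
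Their supports lie in those of the margins. For every link $e=(i,j,A,B)$ we have
$$\rho_i(A)=\frac{\mu(e,e^*)}{\nu}=\frac{\mu(e^*,e)}{\nu}=\kappa_j(B).$$
So this system is admissible, and $\nu=\row_{i^*}(A^*)=\rho_{i^*}(A^*)=1$.

Thus, all links have mass $0$ or $1$. But then any choice of unit vectors inside the supports of the margins is admissible. By the claim, all margins are unit vectors, and $z$ is integral.
\end{proof}

The lemma gives no useful lower bound on the asymmetry, so we have to amplify it. We do this inside $P(2,2,2,2)$, where we call the event $a\neq b$ a \emph{mismatch}. A point of this polytope is \emph{synchronous} if a mismatch has probability zero in the blocks $(0,0)$ and $(1,1)$. A synchronous point is \emph{$\eta$-skew} if a mismatch has probability at most $\eta$ in the block $(0,1)$ and at least $\frac14$ in the block $(1,0)$.

\begin{Lemma}
\label{lem_amplify}
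Let $y$ be a synchronous point, and put
$$\Delta=1-y^{1,1}_{0,0}-y^{1,1}_{1,1},\qquad \gamma_0=y^{1,1}_{0,1},\qquad \gamma_1=y^{1,1}_{1,0},\qquad \lambda=\Delta+\gamma_0+\gamma_1.$$
Suppose that $\Delta\geq 0$ and $\gamma_0<\gamma_1$. Then for every $t\geq 1$ some composition of at most $t\lambda^{-t}$ copies of $y$ is $\eta$-skew, where
$$\eta=\frac{\gamma_0}{\gamma_1}+\Bigl(\frac{\Delta}{\lambda}\Bigr)^{t}.$$
\end{Lemma}

\begin{proof}
The row side keeps a bit $u$, initially $i$, and the column side keeps a bit $v$, initially $j$. In one step they query a new copy of $y$ at $(u,v)$, and each side adds its label to its bit modulo $2$. After $t$ steps they output their bits.

Since $y$ is synchronous, equal bits stay equal. For the same reason, $\row_k(1)=\col_k(1)=y^{1,1}_{k,k}$ for $k=0,1$. Hence, $y^{0,0}_{0,1}=\Delta+\gamma_0$ and $y^{0,0}_{1,0}=\Delta+\gamma_1$. Unequal bits are left unchanged if both labels are $0$, are exchanged if both labels are $1$, and become equal otherwise.

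Let $\alpha_t$ and $\beta_t$ be the probabilities that the bits differ after $t$ steps, starting from $(0,1)$ and $(1,0)$, respectively. Then $\alpha_0=\beta_0=1$, and conditioning on the first step gives
\begin{align*}
\alpha_{t+1}&=\Delta\alpha_t+\gamma_0(\alpha_t+\beta_t),\\
\beta_{t+1}&=\Delta\beta_t+\gamma_1(\alpha_t+\beta_t).
\end{align*}
By induction,
$$\alpha_t\leq\beta_t,\qquad \alpha_t+\beta_t=2\lambda^t,\qquad \gamma_1\alpha_t-\gamma_0\beta_t=(\gamma_1-\gamma_0)\Delta^t.$$
Therefore, $\beta_t\geq\lambda^t>0$ and
$$\frac{\alpha_t}{\beta_t}=\frac{\gamma_0}{\gamma_1}+\Bigl(1-\frac{\gamma_0}{\gamma_1}\Bigr)\frac{\Delta^t}{\beta_t}\leq\eta.$$

Both probabilities may be very small. We restore their scale by taking parities, as in \cite{FWW}. Run the process $M=\lceil 1/(2\beta_t)\rceil$ times independently, and let each side output the sum of its results modulo $2$. Note that $M\leq 1/\beta_t\leq\lambda^{-t}$.

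The new point is synchronous. In the block $(0,1)$ a mismatch has probability at most $M\alpha_t\leq\eta$. In the block $(1,0)$ it has probability $\beta_t$ if $\beta_t\geq\frac12$, and otherwise
$$\frac{1-(1-2\beta_t)^M}{2}\geq\frac{1-\exp(-1)}{2}>\frac14.$$
The number of copies is $tM\leq t\lambda^{-t}$.
\end{proof}

\begin{Theorem}
\label{thm_main}
Let $z$ be a fractional vertex of any block polytope or, more generally, any asymmetric point. Then for every $w\in P(m,n,r,s)$ and every $0<\varepsilon<1$ there is a composition $x$ of at most $K\varepsilon^{-c}$ copies of $z$ with $\|x-w\|\leq\varepsilon$. Here $c$ is an absolute constant, and $K$ depends only on $z$ and on $m,n,r,s$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem_asym}, it suffices to consider an asymmetric point $z$. The construction has four steps.

\smallskip
\emph{Step 1: a skew point.} Choose links $e_k=(i_k,j_k,A_k,B_k)$, $k=0,1$, with $\mu(e_0,e_1)<\mu(e_1,e_0)$. Both masses are less than $1$. Indeed, if one link had mass $1$, both of these numbers would equal the mass of the other link.

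Take $\ell$ copies of $z$. The row strategy with index $k$ queries all of them at $i_k$, and outputs $1$ if all labels belong to $A_k$, and $0$ otherwise. The column strategy with index $k$ does the same with $j_k$ and $B_k$. The resulting point is synchronous, with
$$\Delta=1-\mu(e_0,e_0)^\ell-\mu(e_1,e_1)^\ell,\qquad \gamma_0=\mu(e_0,e_1)^\ell,\qquad \gamma_1=\mu(e_1,e_0)^\ell.$$
Fix $\ell$ so large that $\Delta\geq 0$ and $\gamma_0/\gamma_1\leq\frac1{128}$. Since $\Delta<\lambda$, Lemma \ref{lem_amplify} with a large $t$ gives a $\frac1{64}$-skew point. It uses some number $K_0$ of copies that depends only on $z$.

\smallskip
\emph{Step 2: reducing $\eta$ at polynomial cost.} Consider an $\eta$-skew point with $0<\eta\leq\frac1{64}$. Let $\alpha\leq\eta$ and $\beta\geq\frac14$ be its mismatch probabilities in the blocks $(0,1)$ and $(1,0)$.

Each side queries two copies of this point at its own index. For each copy, a new common random bit is added to both labels. A side outputs $1$ if both of its modified labels differ from its index, and $0$ otherwise. This mixed composition is synchronous, with
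$$\Delta=\frac12,\qquad \gamma_0=\frac{\alpha^2}{4},\qquad \gamma_1=\frac{\beta^2}{4}\geq\frac1{64}.$$
So $\gamma_0/\gamma_1\leq 16\eta^2<1$, $\lambda>\frac12$ and $\Delta/\lambda\leq\frac{32}{33}$. Apply Lemma \ref{lem_amplify} with the least $t$ for which $(32/33)^t\leq 16\eta^2$. We obtain a $32\eta^2$-skew point. Since $t=O(\log(1/\eta))$, it uses at most $2t\cdot 2^t\leq\eta^{-c_0}$ copies of the $\eta$-skew point, for an absolute constant $c_0$.

Starting from Step 1 and iterating, we obtain $\eta_h$-skew points with $\eta_h=2^{-2^h}/32\geq 2^{-6\cdot 2^h}$. Given $0<\eta\leq\frac1{64}$, stop at the first $h$ with $\eta_h\leq\eta$. Then $2^{2^h}\leq\eta^{-2}$. Hence, there is an $\eta$-skew mixed composition of at most
$$K_0\prod_{k<h}\eta_k^{-c_0}\leq K_0\,2^{6c_02^h}\leq K_0\,\eta^{-12c_0}$$
copies of $z$.

\smallskip
\emph{Step 3: the vertex $C_2$.} This step is a variant of the protocol of Brunner and Skrzypczyk \cite{BS}. Exchange the two columns of an $\eta$-skew point. Now a mismatch has probability at least $\frac14$ in the block $(1,1)$, and at most $\eta$ in every other block. We call a mismatch in one of these other blocks a \emph{fault}.

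The sides have indices $i,j\in\{0,1\}$ and keep bits $u,v$, initially $0$. In one round they query two new copies, at
$$(iu,\ jv)\qquad\text{and}\qquad\bigl(i(1-u),\ j(1-v)\bigr).$$
Then each side adds both of its labels to its bit modulo $2$. After $R$ rounds they output their bits. The probability that some fault occurs is at most $2R\eta$.

If $ij=0$, the block $(1,1)$ is never queried, so without faults the outputs are equal. Let $i=j=1$. While $u\neq v$, the block $(1,1)$ is not queried, so without faults the bits remain different. While $u=v$, exactly one copy in each round is queried at $(1,1)$. Thus, a run without faults ends with $u=v$ only if $R$ successive queries at $(1,1)$ give no mismatch. In every block, the equation $a+b\equiv ij\pmod 2$ therefore fails with probability at most $2R\eta+(3/4)^R$.

For $y\in P(2,2,2,2)$, let $E(y)$ be the sum of the four failure probabilities. Given $0<\delta<1$, take
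$$R=\lceil\log_{4/3}(24/\delta)\rceil,\qquad \eta=\frac{\delta}{48R}.$$
Our mixed composition then has $E\leq\delta/3$. Since $E$ is linear, one of the compositions in the mixture, say $y$, has $E(y)\leq\delta/3$.

In the sequence of margins
$$\row_0(1),\quad \col_0(1),\quad \row_1(1),\quad \col_1(0),\quad \row_0(0)$$
of $y$, the four consecutive differences are bounded in absolute value by the four failure probabilities. Hence, $|\row_0(1)-\row_0(0)|\leq E(y)$. Going around the same four blocks from row $1$ gives the same bound for $\row_1$. So all row margins are at least $(1-E(y))/2$, and every coordinate of $y$ in the support of $C_2$ is at least $(1-3E(y))/2$. We conclude that
\begin{equation}
y\geq(1-\delta)C_2.
\label{eq_dominate}
\end{equation}
The point $y$ uses at most $2RK_0\eta^{-12c_0}=O(K_0\delta^{-c_1})$ copies of $z$, for an absolute constant $c_1$.

\smallskip
\emph{Step 4: the target.} Fix a point $w^\circ\in P(m,n,r,s)$ with positive coordinates in $\Z[1/2]$, for example one whose blocks are products of such margins. Let $\omega$ be its least coordinate. Fix also an integer basis $d_1,\ldots,d_q$ of the solution space of the homogeneous version of (\ref{eq_first})--(\ref{eq_last}). The point
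$$\Bigl(1-\frac\varepsilon4\Bigr)w+\frac\varepsilon4w^\circ=w^\circ+\sum_k\theta_kd_k$$
has all coordinates at least $\varepsilon\omega/4$.

Let $N\geq 4$ be the least power of two such that $Nw^\circ$ is integral and $\sum_k\|d_k\|/N\leq\varepsilon\omega/4$. Round every $\theta_k$ to a multiple of $1/N$. This gives a point $w'\in P(m,n,r,s)$ such that $Nw'$ is integral and $\|w'-w\|\leq\varepsilon/2$. Here $N=O(1/\varepsilon)$, with a constant depending only on $m,n,r,s$.

By Theorem \ref{thm_primes} and Lemma \ref{lem_shares}(a), $w'$ is a composition of $T$ copies of $C_2$, where $1\leq T=O(mN^{13})$. Replace each of them by the point $y$ of Step 3 with $\delta=\varepsilon/(2T)$. By (\ref{eq_dominate}) and Lemma \ref{lem_basic}, we obtain a composition $x$ of copies of $z$ with $\|x-w'\|\leq\varepsilon/2$. It uses $O(TK_0\delta^{-c_1})$ copies, which is at most $K\varepsilon^{-c}$ for $c=13+14c_1$ and a suitable $K$.
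\end{proof}

The approximation in Theorem \ref{thm_main} cannot be replaced by equality. For example, all compositions of the vertex in Table \ref{table_example} have coordinates in $\Z[1/3]$, so none of them equals $C_2$.

\section{Applications of compositions}

We first consider the problem of cutting off fractional vertices. Suppose that a closed set $Q(m,n,r,s)\subseteq P(m,n,r,s)$ is given for all values of the parameters. We call the family $Q$ \emph{stable} if every composition of its points belongs to it.

\begin{Corollary}
\label{cor_stable}
Let $Q$ be a stable family. If $Q(m,n,r,s)\neq P(m,n,r,s)$ for at least one choice of the parameters, then $Q$ contains no fractional vertex of any block polytope, and indeed no asymmetric point.
\end{Corollary}

\begin{proof}
By Theorem \ref{thm_main}, the compositions of such a point are dense in every block polytope.
\end{proof}

One example of a stable family is the closure of the set of quantum correlations \cite{ABLPSV}, which does not contain $C_2$. For it, Corollary \ref{cor_stable} recovers the bipartite case of the theorem of Ramanathan et al.\ \cite{RTHH} that no fractional vertex is quantum. This family contains points outside the integer hulls, so Theorem \ref{thm_main} does not extend to all such points.

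Van Dam \cite{vanDam} showed that $C_2$ makes communication complexity trivial. With bounded error, every fractional vertex has this property.

\begin{Corollary}
Let $z$ be a fractional vertex, let $F:I\times J\to\{0,1\}$ be a function on finite sets, and let $0<\varepsilon<1$. Two parties who hold $i\in I$ and $j\in J$, and share sufficiently many copies of $z$, can compute $F(i,j)$ with one bit of communication and error probability at most $\varepsilon$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{thm_main} with accuracy $\varepsilon/2$ to the point $D_F$ of Lemma \ref{lem_shares}(b), with $N=2$. The first party sends its label $a$, and the second party answers $a+b$ modulo $2$.
\end{proof}

Finally, we return to integer recognition. By Theorem \ref{thm_primes}, it is the case $S=\emptyset$ of the following problem: decide whether a given linear function attains its maximum at a composition of vertices $C_p$, $p\in S$. This case is NP-complete by Theorem \ref{thm_BU}. A single prime makes the problem easy. To show this, we combine Theorem \ref{thm_primes} with the density argument of dyadic linear programming \cite{ACGT}.

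\begin{Corollary}
Let $S$ be a fixed nonempty finite set of primes.
\begin{enumerate}
\item[(a)] A point $w$, with arbitrary real coordinates, is a mixed composition of vertices $C_p$, $p\in S$, if and only if the equations (\ref{eq_first})--(\ref{eq_last}) have a solution over $\Z[1/S]$, of arbitrary signs, that vanishes wherever $w$ does.
\item[(b)] For a rational linear function on a block polytope, one can decide in time polynomial in $mnrs$ and in the encoding length of the function whether its maximum is attained at a composition of vertices $C_p$, $p\in S$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) Any composition that enters $w$ with a positive coefficient is a solution of the required kind. Conversely, the real solutions that vanish wherever $w$ does form a rational affine space $H$. Suppose that $H$ contains a point over $\Z[1/S]$. Then such points are dense in $H$, because the direction space of $H$ has an integer basis and $\Z[1/S]$ is dense in $\R$.

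All points of $H$ near $w$ are nonnegative. Hence, $w$ is a convex combination of points of the polytope with coordinates in $\Z[1/S]$. They are compositions by Theorem \ref{thm_primes}. Their lists of factors can be made equal by adding factors whose labels are ignored.

(b) Find a point $w$ in the relative interior of the optimal face by linear programming. By the proof of (a), this face contains a required composition if and only if the corresponding linear equations have a solution over $\Z[1/S]$. This can be read from the Smith normal form, which is computable in polynomial time \cite{KB}.
\end{proof}

\section{Conclusions}

The fractional vertices of $SATP_{LP}$ and of larger block polytopes have arbitrary denominators, and no description of them is known. Nevertheless, up to composition and passage to the limit, they form a single class, which contains the half-integral vertex $C_2$. The reason is that every fractional vertex has two links with $\mu(e,e')\neq\mu(e',e)$, and any such difference can be amplified.

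Without the limit, the denominators matter. The vertices $C_p$, $p\in S$, generate exactly the points over $\Z[1/S]$.

Both results concern polytopes with two sides, rows and columns. With three sides the situation is different, since one extremal tripartite nonlocal box satisfies every bipartite physical principle \cite{YCATS}. We have not determined which fractional vertices generate a given $C_p$ exactly, nor whether the number of copies in Theorem \ref{thm_main} can be made polylogarithmic in $1/\varepsilon$.

\end{document}
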